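# Leave-One-Out Size Estimation for Trained Coverage Policies in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction with e-values lets a neural network choose a coverage level for each test input. Gauthier, Bach and Jordan train such a network on the calibration set and tune it until the leave-one-out average set size reaches a target. They prove that this average estimates the expected test-time size at rate $n^{-1/2}$, but only for a fixed constant level, bounded scores and, in classification, a smoothed size. We extend their theorem to input-dependent ReLU policies trained and tuned on the same data by any algorithm. Our finite-sample bounds hold for every score distribution and involve only quantities computable from the calibration set. They also cover the true cardinality of the set, because training creates its own margin around the inclusion threshold. For networks with one hidden layer and $W$ parameters, we give a lower bound that matches up to a factor of order $\sqrt{\log W}$. It shows that the worst-case error for the cardinality is $O(n^{-1/2})$ exactly when the sharpness of the smoothing grows like $\sqrt n$.

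## 1 INTRODUCTION

Conformal prediction (Vovk et al., 2005) turns a fitted model and $n$ calibration examples into a set that contains a new label with probability at least $1-\alpha$. The classical guarantee requires $\alpha$ to be set in advance, before the user knows how large the sets will be. Sets built from e-values (Vovk, 2025) lift this restriction. For any data-dependent level $\tilde\alpha>0$, they satisfy

$$\mathbb E\big[\mathbf 1\{Y_{\rm test}\notin \hat C_n^{\tilde\alpha}(X_{\rm test})\}/\tilde\alpha\big]\le 1 \tag{1}$$

(Gauthier et al., 2025a).

Gauthier et al. (2026) use this freedom to learn a *coverage policy*, a network that maps the sum of the calibration scores and the test scores to a level. They train it on leave-one-out episodes, penalizing miscoverage with a weight $\lambda$. They then adjust $\lambda$ until the average size over the episodes is close to a target $M$.

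Their Theorem 2.6 supports the last step: the leave-one-out average is within $O_P(n^{-1/2})$ of the expected test-time size. However, it assumes that the policy is a constant fixed in advance, and the trained case is left to experiments. It also assumes bounded scores. In classification it needs scores bounded away from zero, and it concerns a sigmoid surrogate of the size, of the kind used in conformal training (Stutz et al., 2022).

We prove the theorem for trained policies. Beyond ordinary overfitting, there are two difficulties.

First, the network sees a sum of $n-1$ scores during training and a sum of $n$ scores at test time. These differ by a quantity of order one, and the training sum carries information about the held-out label. A Lipschitz network can exploit this, so smoothness of the policy is not enough (Remark 2.3). We use the homogeneity of ReLU networks to show that only the *relative* change in the sum matters, at a cost measured by a path norm. This relative change averages to $1/n$ on every data set with a positive sum, whatever the tails of the scores.

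Second, the cardinality of a set is discontinuous in the level, and training pushes the level toward a discontinuity. We show that the derivative of the loss in the output bias controls how many calibration labels lie near the threshold. This replaces a density or margin assumption.

The closest results after Gauthier et al. (2026) concern leave-one-out estimates of the expected *level* under a prescribed size rule (Gauthier et al., 2025b; Liu et al., 2026; Meghrazi and Li, 2026). The last of these removes the lower bound on the scores. All three assume boundedness, and data-dependent rules are handled by assuming stability. Dhillon et al. (2024) estimate the expected size of split conformal sets at a fixed level, and Denis and Hebiri (2017) control expected size through one threshold. Bai et al. (2022) apply uniform convergence to learned prediction sets, and the first term of our bound follows that approach. Angelopoulos (2026) and Aldirawi et al. (2026) control non-monotone risks through stability or finite grids. To our knowledge, none of these works covers a trained policy whose input couples all the calibration examples.

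## 2 METHOD

### 2.1 Conformal e-prediction

The calibration pairs $(X_i,Y_i)_{i\le n}$, $n\ge2$, and the test pair are i.i.d., with feature law $P_X$. The score $S:\mathcal X\times\mathcal Y\to[0,\infty)$ is fixed. Write $S_j=S(X_j,Y_j)$ and $T=\sum_jS_j$, and set $0/0=0$. The soft-rank e-value (Wang and Ramdas, 2022; Balinsky and Balinsky, 2024) and its conformal set are

$$r_n(u,s)=\frac{(n+1)s}{u+s},\qquad \hat C_n^{\alpha}(x)=\{y: r_n(T,S(x,y))<1/\alpha\}.$$

In classification, $|\mathcal Y|=K$ and $t(x)=(S(x,y))_{y\in\mathcal Y}$. In regression, $S(x,y)=|f(x)-y|$ and $t(x)$ is empty.

### 2.2 Trained Coverage Policies

We study the procedure of Gauthier et al. (2026) unchanged, so (1) continues to hold. Let $\sigma(z)=1/(1+e^{-z})$. A policy has the form $\sigma(h_\theta(u,t))$, where $u$ is the raw sum of scores. Here $h_\theta$ is a fully connected ReLU network with a fixed architecture, $W$ weights and biases, and output bias $b$. Constant policies are the case $h_\theta\equiv b$. The test-time level is $\sigma(h_\theta(T,t(X_{\rm test})))$, and the level in episode $j$ is

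$$\alpha_j=\sigma\big(h_\theta(T-S_j,t(X_j))\big).$$

In classification, let $E_{jy}=r_{n-1}(T-S_j,S(X_j,y))$. Fix a sharpness $k>0$, which may depend on $n$. The leave-one-out size and the training loss are

$$\overline{\rm Size}_n(\theta)=\frac1n\sum_{j,y}\sigma\big(k(1/\alpha_j-E_{jy})\big),\qquad \mathcal L_\lambda(\theta)=\overline{\rm Size}_n(\theta)+\frac\lambda n\sum_j\alpha_j .$$

Put $g_{\theta,u}(x,y)=1+e^{-h_\theta(u,t(x))}-r_n(u,S(x,y))$. A label belongs to the test-time set exactly when $g_{\theta,T}(x,y)>0$. Given the calibration data, the expected smoothed size and the expected cardinality are

$${\rm Size}(\theta)=\sum_y\int\sigma\big(k\,g_{\theta,T}(x,y)\big)\,dP_X(x),\qquad {\rm Card}(\theta)=\sum_yP_X\{x:g_{\theta,T}(x,y)>0\}.$$

In regression, sizes are interval lengths. With $\alpha'=\sigma(h_\theta(T))$,

$$\overline{\rm Size}_n(\theta)=\frac1n\sum_j\frac{2(T-S_j)}{n\alpha_j-1},\qquad {\rm Size}(\theta)=\frac{2T}{(n+1)\alpha'-1}.$$

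These conditional sizes describe the predictor that is deployed. Section 2.4 returns to their averages over calibration sets.

### 2.3 Accuracy of the Leave-One-Out Size

Our bounds use two numbers that can be computed after training.

**Definition 2.1 (Sensitivity and slope).** Let $|\theta|$ be $\theta$ with every entry replaced by its absolute value, and let $\Lambda_j=h_{|\theta|}(0,t(X_j))$. Let $B_j=\min\{1/\alpha_j,\,1+\max_yE_{jy}\}$ in classification and $B_j=1/\alpha_j$ in regression. Define

$$\Gamma=\sum_{j=1}^n\Big(\frac{S_j}{T}+\frac1n\Big)B_j\,(1+\log B_j+\Lambda_j),\qquad G=\frac{\lambda+4\,|\partial_b\mathcal L_\lambda(\theta)|}{1-\max_j\alpha_j}.$$

The quantity $\Lambda_j$ is a path norm (Neyshabur et al., 2015) that ignores the weights attached to $u$. The factors $S_j/T+1/n$ sum to at most 2, so $\Gamma$ is on the scale of an average. At a stationary point with levels at most $1/2$, we have $G\le2\lambda$.

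Set $d=W\log(2W)$ if there is at most one hidden layer, as in Gauthier et al. (2026), and $d=W^2$ otherwise.

**Theorem 2.2 (Leave-one-out size of a trained policy).** *There is a universal constant $C$ such that the following holds for every distribution and every nonnegative score. In classification, there is a random variable $Z\ge0$, not depending on $\theta$ or $\lambda$, with*

$$\mathbb EZ\le CK\sqrt{\frac dn},\qquad \mathbb P\Big(Z>CK\sqrt{\frac dn}+K\sqrt{\frac{\log(1/\delta)}{2n}}\Big)\le\delta\quad\text{for all }\delta\in(0,1),$$

*such that (i) and (ii) hold simultaneously for all $\theta\in\mathbb R^W$ and $\lambda>0$.*

*(i) **(Classification, smoothed size.)***

$$\big|\overline{\rm Size}_n(\theta)-{\rm Size}(\theta)\big|\le Z+\frac{80K\,\Gamma\max\{k,1/k\}}{n}.$$

*(ii) **(Classification, cardinality.)** If $k\ge2$, then*

$$\big|\overline{\rm Size}_n(\theta)-{\rm Card}(\theta)\big|\le Z+G\Big(\frac ek+\frac1{\sqrt n}\Big)+\frac{250K\,\Gamma\,k}{n\log(e+k/\sqrt n)}.$$

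*(iii) **(Regression.)** For every calibration set and every $\theta$ with $\min_j\alpha_j\ge2/n$ and $\alpha'>1/(n+1)$,*

$$\big|\overline{\rm Size}_n(\theta)-{\rm Size}(\theta)\big|\le\frac{11\,\Gamma}{n}\,{\rm Size}(\theta).$$

The proof is in Appendix A. Because the bounds are simultaneous, they apply to any optimizer, any stopping rule and any data-driven choice of $\lambda$. Part (ii) does not require convergence. With $k=\sqrt n$, the error is of order $n^{-1/2}$ as soon as $\Gamma$ and $G$ are bounded.

**Remark 2.3 (Neither $G$ nor $\Gamma$ can be dropped).** Let $n,K\ge3$ and let $X$ be constant. Give the true label score 1, and give the other labels the score $s$ with $r_{n-1}(n-1,s)=2$. At test time the true label has e-value 1, and the others have an e-value in $[2,3]$.

- The untrained constant policy $\alpha=1/2$ has bounded $\Gamma$. Yet $\overline{\rm Size}_n\ge K/2$ and ${\rm Card}=1$ for all $n$ and $k$.
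- The networks $h(u)=1-c\max\{u-n+1,0\}$ with $c\in\{0,2\}$ are 2-Lipschitz. They have the same loss, the same $G$ and the same leave-one-out size. Their test cardinalities are $1$ and $K$. The second has $\Gamma$ of order $n$.

### 2.4 Selecting $\lambda$: Beyond the Constant-$\alpha$ Setting

We first recover Theorem 2.6 of Gauthier et al. (2026) under weaker assumptions.

**Corollary 2.4 (Constant level).** *Fix $\alpha\in(0,1)$ and $k>0$, and suppose $\mathbb ES_1^2<\infty$. In classification and in regression, the constant policy $\alpha$ satisfies $\mathbb E\big|\overline{\rm Size}_n-\mathbb E\,{\rm Size}\big|=O(n^{-1/2})$.*

The next result covers training followed by a search over $\lambda$. Its assumptions on the scores are implied by those of Gauthier et al. (2026).

**Corollary 2.5 (Trained and tuned policy).** *In classification, suppose $\mathbb ES_1>0$ and $\mathbb E\|t(X)\|_\infty^3<\infty$. Let $(\hat\theta,\hat\lambda)$ be the output of any randomized algorithm run on the calibration set, with $\|\hat\theta\|_\infty$ bounded by a constant.*

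*(a) If $k$ is fixed, or $1\le k\le\sqrt n$, then $\mathbb E\big|\overline{\rm Size}_n(\hat\theta)-{\rm Size}(\hat\theta)\big|=O(n^{-1/2})$.*

*(b) If $k=\sqrt n$ and $\mathbb EG=O(1)$, then $\mathbb E\big|\overline{\rm Size}_n(\hat\theta)-{\rm Card}(\hat\theta)\big|=O(n^{-1/2})$.*

*Suppose in addition that the algorithm ends with $|\overline{\rm Size}_n(\hat\theta)-M|\le\varepsilon$ almost surely. Then the marginal size, meaning $\mathbb E\,{\rm Size}(\hat\theta)$ in (a) and $\mathbb E\,{\rm Card}(\hat\theta)$ in (b), is within $\varepsilon+O(n^{-1/2})$ of $M$. It is therefore within $2\varepsilon+O(n^{-1/2})$ of $\overline{\rm Size}_n(\hat\theta)$.*

Both corollaries are proved in Appendix B.

## 3 WORST-CASE EVALUATION

Theorem 2.2(ii) has three sources of error: overfitting, smoothing, and the change from $n-1$ to $n$ scores. All three occur at local minimizers of the training loss. Define

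$$R(n,k,W)=\sqrt{\frac Wn}+\frac1k+\min\Big\{1,\ \frac{k}{n\log(e+k/\sqrt n)}\Big\}.$$

**Theorem 3.1 (Matching lower bound).** *There is a universal $c>0$ with the following property. Take $K\ge5$ labels, one hidden layer of width $H\ge4$, and $\lambda=K$. For all $n\ge n_0(K,H)$ and $k\ge k_0(K,H)$, there are a distribution and a score such that, with probability at least $1/32$, the loss $\mathcal L_\lambda$ has a local minimizer $\theta$ with $\Gamma\le23$, $G\le3K$ and*

$$\big|\overline{\rm Size}_n(\theta)-{\rm Card}(\theta)\big|\ge cK\,R(n,k,W).$$

The proof is in Appendix C. The error never exceeds $K$, so Theorem 2.2(ii) bounds the expected largest error over the same set of minimizers by a universal multiple of $K\sqrt{\log(2W)}\,R(n,k,W)$. For each such architecture, the worst-case rate in $(n,k)$ is therefore exact, including its logarithm.

In particular, for $k\ge k_0$ the worst-case error is $O(n^{-1/2})$ if and only if $k\asymp\sqrt n$. A softer sigmoid counts fractions of excluded labels. A sharper one lets the trained threshold approach a label so closely that restoring one score to the sum moves the label across it.

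## 4 CONCLUSION

We have shown that the leave-one-out size remains accurate when the coverage policy is trained and tuned on the calibration set. The guarantee extends to unbounded scores and to the true cardinality, and it determines how the smoothing should scale with $n$.

The results have three limitations. The classification bounds are informative only when $n$ is large compared with $d$, so they do not explain the experiments of Gauthier et al. (2026), where $n=100<W$. For deeper networks we do not claim that $d=W^2$ is optimal. Finally, Theorem 3.1 concerns the leave-one-out estimator and is not a bound for all estimators. Appendix A shows that recounting the sets at the calibration inputs with the full sum $T$ estimates ${\rm Card}(\theta)$ within $Z$.

## References

- Aldirawi, T., Li, Y. and Guo, W. (2026). Conformal risk control under non-monotone losses: theory and finite-sample guarantees. arXiv:2604.01502.
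- Angelopoulos, A. N. (2026). Conformal risk control for non-monotonic losses. arXiv:2602.20151.
- Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
- Bai, Y., Mei, S., Wang, H., Zhou, Y. and Xiong, C. (2022). Efficient and differentiable conformal prediction with general function classes. *ICLR*.
- Balinsky, A. A. and Balinsky, A. D. (2024). Enhancing conformal prediction using e-test statistics. *COPA*.
- Bartlett, P. L., Maiorov, V. and Meir, R. (1998). Almost linear VC dimension bounds for piecewise polynomial networks. *NeurIPS*.
- Baum, E. B. (1988). On the capabilities of multilayer perceptrons. *Journal of Complexity* 4.
- Denis, C. and Hebiri, M. (2017). Confidence sets with expected sizes for multiclass classification. *JMLR* 18.
- Dhillon, G. S., Deligiannidis, G. and Rainforth, T. (2024). On the expected size of conformal prediction sets. *AISTATS*.
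- Diakonikolas, I., Kontonis, V., Tzamos, C. and Zarifis, N. (2020). Learning halfspaces with Massart noise under structured distributions. *COLT*.
- Gauthier, E., Bach, F. and Jordan, M. I. (2025a). E-values expand the scope of conformal prediction. arXiv:2503.13050.
- Gauthier, E., Bach, F. and Jordan, M. I. (2025b). Backward conformal prediction. *NeurIPS*.
- Gauthier, E., Bach, F. and Jordan, M. I. (2026). Adaptive coverage policies in conformal prediction. *AISTATS*. arXiv:2510.04318.
- Karpinski, M. and Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *JCSS* 54.
- Liu, J., Zeng, H. and Wei, H. (2026). Improving backward conformal prediction via non-conformity score transformation. arXiv:2602.01733.
- Meghrazi, A. and Li, Y. (2026). Backward conformal prediction under covariate shift. arXiv:2610.16048.
- Neyshabur, B., Tomioka, R. and Srebro, N. (2015). Norm-based capacity control in neural networks. *COLT*.
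- Rockafellar, R. T. (1969). The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and Its Applications*.
- Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.
- Srinivas, S. and Fleuret, F. (2019). Full-gradient representation for neural network visualization. *NeurIPS*.
- Stutz, D., Dvijotham, K., Cemgil, A. T. and Doucet, A. (2022). Learning optimal conformal classifiers. *ICLR*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Vovk, V. (2025). Conformal e-prediction. *Pattern Recognition* 166.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *JRSS B* 84.
- Wenocur, R. S. and Dudley, R. M. (1981). Some special Vapnik–Chervonenkis classes. *Discrete Mathematics* 33.

# Supplementary Materials

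## A PROOF OF THEOREM 2.2

Write $\beta_j=1/\alpha_j$, $w_j=S_j/T$ and $v_j=w_j+1/n$. For $q\ge1$ let $\psi_j(q)=q(1+\log q+\Lambda_j)$. Set $\epsilon_j=v_j\psi_j(B_j)$, so that $\Gamma=\sum_j\epsilon_j$. The function $\psi_j$ is increasing, with $\psi_j(q)\ge q$ and $\psi_j(cq)\le c^2\psi_j(q)$ for $c\ge1$. We often use

$$e^{-|z|}/4\le\sigma'(z)\le\sigma(-|z|)\le e^{-|z|}.$$

### A.1 Restoring the held-out score

The first lemma is a finite-difference form of Euler's identity for ReLU networks with biases (see Srinivas and Fleuret, 2019).

**Lemma A.1.** *For $\rho\ge1$, $u\ge0$ and $t\ge0$, we have $|h_\theta(\rho u,t)-\rho h_\theta(u,t)|\le(\rho-1)h_{|\theta|}(0,t)$.*

*Proof.* Let layer $l$ have weights $A_l$, biases $b_l$ and output $a_l(u,t)$. Let $\delta_l=|a_l(\rho u,t)-\rho a_l(u,t)|$, coordinatewise, so that $\delta_0=(\rho-1)(0,t)$. The ReLU and the identity are positively homogeneous and 1-Lipschitz. Hence $\delta_l\le|A_l|\delta_{l-1}+(\rho-1)|b_l|$. Iterating this recursion gives $\rho-1$ times the forward pass of $|\theta|$ at $(0,t)$. ∎

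Fix $j$ with $v_j\le1/4$ and drop it from the notation. Let $h=h_\theta(T-S_j,t(X_j))$, $h'=h_\theta(T,t(X_j))$ and $h_\xi=h+\xi(h'-h)$ for $\xi\in[0,1]$. With $\rho=1/(1-w)$ we have $T=\rho(T-S_j)$ and $0\le\rho-1\le2v$. Lemma A.1 gives $|h'-h|\le2v(|h|+\Lambda)$. Since $|h|\le|h_\xi|+|h'-h|$ and $2v\le1/2$,

$$|h'-h|\le4v(|h_\xi|+\Lambda)\qquad\text{for all }\xi\in[0,1]. \tag{2}$$

Let $g_{jy}=\beta_j-E_{jy}$ and $g'_{jy}=g_{\theta,T}(X_j,y)$.

**Lemma A.2.** *If $\epsilon_j\le1/4$, then for each $y$ there is a smooth path $(g_\xi)_{\xi\in[0,1]}$ from $g_{jy}$ to $g'_{jy}$ with*

$$|\partial_\xi g_\xi|\le54\,\epsilon_j(1+|g_\xi|)^2 .$$

*Proof.* The hypothesis gives $v\le1/4$ and $v(\log B+\Lambda)\le1/4$. Let $s=S(X_j,y)$, $E=E_{jy}$ and $E'=r_n(T,s)$. If $s=0$, then $E=E'=0$. Otherwise

$$\frac{E'}E=\Big(1+\frac1n\Big)\Big(1-\frac{S_j}{T+s}\Big)\in\Big[1-w,\,1+\frac1n\Big]. \tag{3}$$

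In both cases $|E'-E|\le vE$. Put $E_\xi=E+\xi(E'-E)$, $\beta_\xi=1+e^{-h_\xi}$ and $g_\xi=\beta_\xi-E_\xi$. Then $E_\xi\le2E$ and $|\partial_\xi E_\xi|\le2vE_\xi$. For $x>0$ we have $x|\log x|\le(1+x)(1+\log(1+x))$. Taking $x=e^{-h_\xi}$ and using (2) gives $|\partial_\xi\beta_\xi|\le4v\psi(\beta_\xi)$. Therefore

$$|\partial_\xi g_\xi|\le6v\,\psi(\max\{\beta_\xi,E_\xi\}).$$

We claim that $\min\{\beta_\xi,E_\xi\}\le3B$. If $B=1+\max_yE_{jy}$, this follows from $E_\xi\le2E$. If $B=\beta$, Lemma A.1 gives

$$e^{-h'}\le e^{-\rho h}e^{(\rho-1)\Lambda}\le\beta\,e^{2v(\log\beta+\Lambda)}\le2\beta,$$

so $\beta_\xi\le3\beta$.

It follows that $\max\{\beta_\xi,E_\xi\}\le3B+|g_\xi|\le3B(1+|g_\xi|)$. Apply $\psi(cB)\le c^2\psi(B)$ with $c=3(1+|g_\xi|)$. ∎

### A.2 Uniform convergence

The sum $T$ depends on the data and need not concentrate, so we treat it as one more parameter.

**Lemma A.3.** *For each $y$ and $c\in\mathbb R$, the sets $\{x:g_{\theta,u}(x,y)>c\}$, indexed by $\theta\in\mathbb R^W$ and $u\ge0$, have VC dimension at most $Cd$, with $C$ universal.*

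*Proof.* *Any depth.* We use a bound of Karpinski and Macintyre (1997), as stated by Anthony and Bartlett (1999, Theorem 8.14). Suppose a class has $p$ real parameters, and membership is decided by $N$ arithmetic operations, comparisons and exponentials, at most $q$ of which are exponentials. Then its VC dimension is at most

$$p^2(q+1)^2+11p(q+1)\big(N+\log_2(9p(q+1))\big).$$

Here $p=W+1$, $q=1$ and $N=O(W)$, which gives $O(W^2)$.

*At most one hidden layer.* Fix $x_1,\dots,x_m$. We count the subsets that the class picks out. Following Bartlett et al. (1998), we first fix the activation pattern. The contribution of $u$ to each unit can be absorbed into its bias. Each hidden unit is then active on a halfspace of $\mathbb R^K$, so by Sauer's lemma there are at most $(m+1)^W$ patterns. Given the pattern, the vector $(h_\theta(u,t(x_i)))_{i\le m}$ lies in a fixed linear space of dimension at most $W$.

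Point $i$ is picked when $e^{-h_i}>q_i(u)$, where $q_i(u)=c-1+r_n(u,S(x_i,y))$. On $u>0$, each $q_i$ is a ratio of affine functions and is constant or strictly decreasing. So $[0,\infty)$ splits into at most $2m+2$ intervals, single points included, on which every $q_i$ has constant sign.

Fix a pattern and an interval. Points with $q_i\le0$ are always picked, so we delete their coordinates. Let $V$ be the resulting linear space and let $\phi_i=\log q_i$. It suffices to count the sets $J$ for which, at some $u$ in the interval, the system

$$h_i+\phi_i(u)<0\ \ (i\in J),\qquad h_i+\phi_i(u)\ge0\ \ (i\notin J) \tag{4}$$

has a solution $h\in V$. For fixed $u$, these are the negativity sets of a translate of $V$. They have VC dimension at most $\dim V$ (Wenocur and Dudley, 1981), so there are at most $(m+1)^W$ of them.

Next we bound how often this family changes with $u$. By Motzkin's transposition theorem (Schrijver, 1986, Section 7.8), (4) has no solution exactly when some $\gamma\in V^\perp$ satisfies both of the following:

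- $\gamma\ge0$ on $J$ and $\gamma\le0$ off $J$;
- either $\langle\gamma,\phi(u)\rangle>0$, or $\langle\gamma,\phi(u)\rangle=0$ and $\gamma$ does not vanish identically on $J$.

Call a nonzero vector of $V^\perp$ with minimal support a *circuit*. Every nonzero $\gamma\in V^\perp$ is a sum of circuits whose nonzero entries have the same signs as the corresponding entries of $\gamma$ (Rockafellar, 1969). If $\gamma$ satisfies the two conditions, so does one of these circuits. Indeed, either one has positive inner product with $\phi(u)$, or all have inner product zero and one is nonzero on $J$. Hence the family of solvable systems depends on $u$ only through the signs of $\langle\gamma,\phi(u)\rangle$ over circuits $\gamma$.

A circuit has at most $W+1$ nonzero entries and is determined up to scale by its support. So there are at most $(m+1)^{W+1}$ circuits up to scale. For each one, the derivative of $u\mapsto\langle\gamma,\phi(u)\rangle$ is a rational function whose numerator has degree at most $2W+2$. By Rolle's theorem, the function is constant or has at most $2W+3$ zeros. The interval therefore splits into at most $(4W+7)(m+1)^{W+1}$ pieces on which the family is constant.

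Multiplying the counts gives at most $(m+1)^{C'W}$ subsets. Shattering requires $2^m\le(m+1)^{C'W}$, so $m\le CW\log(2W)$. ∎

Let $P_n$ be the empirical law of the $X_j$. Define

$$Z=\sup_{\theta,u,\varphi}\Big|(P_n-P_X)\sum_y\varphi\big(g_{\theta,u}(\cdot,y)\big)\Big|,\qquad Z_{y,c}=\sup_{\theta,u}\big|(P_n-P_X)\{g_{\theta,u}(\cdot,y)>c\}\big|,$$

where $\varphi$ is either $\sigma(k\,\cdot)$ or $\mathbf 1\{\cdot>0\}$. These are suprema of jointly measurable functions over Euclidean parameters, so they are measurable on the completed probability space.

For a class of VC dimension $D\ge1$, the expected uniform deviation is at most $C\sqrt{D/n}$ (Vershynin, 2018, Theorem 8.3.23). Thus $\mathbb EZ_{y,c}\le C\sqrt{d/n}$. Since $\sigma(kg)=\int\mathbf 1\{g>c\}\,k\sigma'(kc)\,dc$,

$$Z\le\sum_y\Big(Z_{y,0}+\int Z_{y,c}\,k\sigma'(kc)\,dc\Big).$$

This gives $\mathbb EZ\le CK\sqrt{d/n}$ after enlarging $C$. Changing one $X_j$ changes $Z$ by at most $K/n$, so McDiarmid's inequality gives the tail bound. Taking $u=T$, we obtain for all $\theta$

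$$\Big|\frac1n\sum_{j,y}\sigma(kg'_{jy})-{\rm Size}(\theta)\Big|\le Z,\qquad\Big|\frac1n\sum_{j,y}\mathbf 1\{g'_{jy}>0\}-{\rm Card}(\theta)\Big|\le Z. \tag{5}$$

### A.3 Proof of (i)

Suppose $\epsilon_j\le1/4$. Since $\sup_{z\ge0}(1+z)^2e^{-z}=4/e$, Lemma A.2 gives

$$|\partial_\xi\sigma(kg_\xi)|\le54\,\epsilon_jk(1+|g_\xi|)^2e^{-k|g_\xi|}\le80\,\epsilon_j\max\{k,1/k\}.$$

So $|\sigma(kg_{jy})-\sigma(kg'_{jy})|\le80\epsilon_j\max\{k,1/k\}$. This bound is trivial when $\epsilon_j>1/4$. Sum over $j$ and $y$, divide by $n$, and use (5). ∎

### A.4 Proof of (ii)

Stationary points of sigmoid surrogates have been used to learn halfspaces under density assumptions (Diakonikolas et al., 2020). Here a single partial derivative supplies the margin. Let $z_{jy}=kg_{jy}$. Since $\partial_b\alpha_j=\alpha_j(1-\alpha_j)$ and $\partial_b\beta_j=-(\beta_j-1)$,

$$\partial_b\mathcal L_\lambda=\frac\lambda n\sum_j\alpha_j(1-\alpha_j)-\frac kn\sum_{j,y}(\beta_j-1)\sigma'(z_{jy}).$$

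Using $\alpha_j(1-\alpha_j)\le1/4$ and $\beta_j-1\ge1-\alpha_j$, we get

$$\frac1n\sum_{j,y}e^{-|z_{jy}|}\le\frac4n\sum_{j,y}\sigma'(z_{jy})\le\frac Gk. \tag{6}$$

Let $\tau=\log(e+k/\sqrt n)$. As $k\ge2$, we have $\tau\le k$. Call $j$ *good* if $\epsilon_j\le\tau/(250k)$. At most $250k\Gamma/\tau$ indices are not good.

Suppose $j$ is good and $|z_{jy}|>\tau$. To reach zero, the path of Lemma A.2 would have to cross an interval of length $\tau/k$ inside $[-1,1]$. Its speed there is at most $216\epsilon_j<\tau/k$, so it cannot do so in unit time. Hence $g_{jy}$ and $g'_{jy}$ have the same sign.

For every good $j$ and every $y$, it follows that

$$\big|\sigma(z_{jy})-\mathbf 1\{g'_{jy}>0\}\big|\le e^{\tau-|z_{jy}|}.$$

Indeed, the left side equals $\sigma(-|z_{jy}|)$ when $|z_{jy}|>\tau$, and it is at most 1 otherwise. By (6),

$$\Big|\overline{\rm Size}_n(\theta)-\frac1n\sum_{j,y}\mathbf 1\{g'_{jy}>0\}\Big|\le\frac{e^\tau G}{k}+\frac{250Kk\Gamma}{n\tau}.$$

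Finally, $e^\tau/k=e/k+1/\sqrt n$, and (5) completes the proof. ∎

### A.5 Proof of (iii)

If $T=0$, both sizes vanish, so assume $T>0$. If $v_j\le1/4$, then (2) and $\sigma'(h)(|h|+\Lambda_j)\le1+\Lambda_j$ give $|\alpha'-\alpha_j|\le4v_j(1+\Lambda_j)$. This bound is trivial when $v_j>1/4$.

The ratio of the $j$-th leave-one-out length to ${\rm Size}(\theta)$ is

$$(1-w_j)\Big(1+\frac{(n+1)\alpha'-n\alpha_j}{n\alpha_j-1}\Big).$$

Since $n\alpha_j-1\ge n\alpha_j/2$, this ratio differs from 1 by at most

$$w_j+2\beta_j\big(|\alpha'-\alpha_j|+1/n\big)\le11\,v_j\beta_j(1+\Lambda_j)\le11\,\epsilon_j.$$

Average over $j$. ∎

## B PROOFS OF COROLLARIES 2.4 AND 2.5

Let $\mu=\mathbb ES_1$.

*Proof of Corollary 2.4.* For a constant policy, $\Gamma$ is bounded by a number depending only on $\alpha$. In regression, the conditions of Theorem 2.2(iii) hold for $n\ge2/\alpha$, and $\mathbb E\,{\rm Size}=O(1)$. In both cases Theorem 2.2 therefore gives $\mathbb E|\overline{\rm Size}_n-{\rm Size}|=O(n^{-1/2})$.

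It remains to bound $\mathbb E|{\rm Size}-\mathbb E\,{\rm Size}|$. Write ${\rm Size}=F_n(T)$. If $\mu=0$, then $T=0$ almost surely and there is nothing to prove. In regression, $F_n$ is linear with slope $O(1/n)$, and $T$ has standard deviation $O(\sqrt n)$.

In classification, put $z=k(1/\alpha-r_n(u,s))$. For $u>0$,

$$|u\,\partial_u\sigma(z)|\le k\,r_n(u,s)\,\sigma'(z)\le(k/\alpha+|z|)\,\sigma'(z)\le k/\alpha+1.$$

So $F_n$ is $K(k/\alpha+1)$-Lipschitz in $\log u$, with values in $[0,K]$. Use the Lipschitz bound when $|u/(n\mu)-1|\le1/2$ and the range otherwise. This gives

$$|F_n(u)-F_n(n\mu)|\le2K(k/\alpha+1)\,|u/(n\mu)-1|.$$

At $u=T$, the right side has mean $O(n^{-1/2})$. ∎

*Proof of Corollary 2.5.* By Theorem 2.2, parts (a) and (b) follow once $\mathbb E\Gamma=O(1)$. In this proof $C$ does not depend on $n$. Let $U_j=1+\|t(X_j)\|_\infty$. The bound on $\hat\theta$ gives $\Lambda_j\le CU_j$.

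The largest $E_{jy}$ belongs to the largest score at $X_j$, which is at least $S_j$. Hence $\max_yE_{jy}\le nU_j/T$ when $T>0$. On the event $T\ge n\mu/2$, we get $B_j\le CU_j$ and $v_j\le CU_j/n$. There $\Gamma\le\frac Cn\sum_jU_j^3$, which has bounded mean.

The complementary event has exponentially small probability, by Hoeffding's inequality for a truncation of the $S_j$ with mean at least $3\mu/4$. On it, $B_j\le n+1$ gives $\Gamma\le Cn^2\sum_jU_j$. By Cauchy–Schwarz, its contribution to $\mathbb E\Gamma$ tends to zero.

The claims about $M$ follow by taking expectations and using the triangle inequality. ∎

## C PROOF OF THEOREM 3.1

We give two constructions. In both, the true label is always label 1 and the network ignores $u$. Both have $3/2\le\beta_j\le7/2$ and $\Lambda_j\le1$, so

$$\Gamma\le2\cdot\tfrac72\,\big(2+\log\tfrac72\big)\le23.$$

The loss is smooth in $b$, so $\partial_b\mathcal L_K=0$ at a local minimizer. As $\alpha_j\le2/3$, this gives $G\le3K$.

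### C.1 The terms $\sqrt{W/n}$ and $1/k$

*Distribution.* Let $m=\lfloor(K-2)/3\rfloor\ge K/7$, $L=\lfloor H/2\rfloor$, $N=Lm\ge2$ and $a=1/(32L^2)$. Since $W=H(K+3)+1\le2HK$, we have $N\ge W/42$. Let $X=(l,i)$ be uniform on $\{1,\dots,L\}\times\{1,\dots,m\}$. Assign scores as follows.

- The true label has score 1. Hence $T=n$ and $T-S_j=n-1$.
- A first block of $m$ labels has the score $s_1>1$ with $r_{n-1}(n-1,s_1)=2$.
- A second block of $m$ labels has the score $s_2>1$ with $r_{n-1}(n-1,s_2)=2+2a$.
- One label has score $l/L$, and $m$ labels carry the $i$-th standard basis vector of $\mathbb R^m$.
- Any remaining labels have score 0.

Labels outside the two blocks have e-values at most 1, both in training and at test time. By (3), the test e-values of the blocks are their training e-values multiplied by a factor in $[1,1+1/n]$.

*Local minimizers at one input.* Let $E_y(x)=r_{n-1}(n-1,S(x,y))$. As a function of $\beta=1/\alpha$, the loss at $x$ and its derivative are

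$$\ell_x(\beta)=\sum_y\sigma(z_y)+\frac K\beta,\qquad \ell_x'(\beta)=k\sum_y\sigma'(z_y)-\frac K{\beta^2},\qquad z_y=k(\beta-E_y(x)).$$

Consider the *lower* interval $[2-a,2]$ and the *upper* interval $[2+a,2+2a]$. At their left ends, $\ell'_x\le kKe^{-ka}-K/9$. At their right ends, $\ell_x'\ge(km-K)/4$. For $k\ge k_0$ the first bound is negative and the second is positive. So $\ell_x$ has a local minimizer in the interior of each interval.

For $n\ge2/a$, the test cardinality $\kappa_x$ at $x$ is $K-2m$ at the lower minimizer and $K-m$ at the upper one. In both cases $\kappa_x=\#\{y:z_y>0\}$, and every positive $z_y$ is at least $ka$. Use $\sigma(z)\ge\sigma'(z)$ for $z<0$, and $\sigma(z)-1\ge\sigma'(z)-2e^{-ka}$ for $z\ge ka$. Together with $\ell'_x(\beta)=0$, this gives, for $k\ge k_0$,

$$\sum_y\sigma(z_y)-\kappa_x\ge\frac K{k\beta^2}-2Ke^{-ka}\ge\frac K{10k}. \tag{7}$$

*The network.* Let $\hat p_x$ be the empirical frequency of $x$. Take $\beta_x$ to be the upper minimizer if $\hat p_x>1/N$ and the lower one otherwise. The logits $\eta_{l,i}=-\log(\beta_{(l,i)}-1)$ satisfy $|\eta_{l,i}|\le2a$.

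We interpolate them group by group, in the spirit of Baum (1988). Put $\eta_{0,i}=0$ and $\Delta_{q,i}=\eta_{q,i}-\eta_{q-1,i}$, so that $|\Delta_{q,i}|\le4a$. Define

$$h(l,i)=\sum_{q=1}^L\Big[\big(8a(l-q+\tfrac12)+\Delta_{q,i}\big)_+-\big(8a(l-q+\tfrac12)\big)_+\Big].$$

Both $l$ and $\Delta_{q,i}$ are linear functions of $t(x)$. So this is a network with $2L\le H$ hidden units, and any spare unit gets zero parameters. The $q$-th bracket equals $\Delta_{q,i}$ if $q\le l$ and 0 otherwise, so $h(l,i)=\eta_{l,i}$. Each unit contributes at most $16aL$ to $\Lambda_j$, so $\Lambda_j\le32aL^2=1$.

The training loss is $\sum_x\hat p_x\,\ell_x\big(1+e^{-h_\theta(n-1,t(x))}\big)$. Each term is at a local minimum and the outputs are continuous in $\theta$. Hence this network is a local minimizer.

*The error.* Let $D=\sum_x|\hat p_x-1/N|$. By (7),

$$\overline{\rm Size}_n-{\rm Card}\ge\frac K{10k}+\sum_x\Big(\hat p_x-\frac1N\Big)\kappa_x=\frac K{10k}+\frac{mD}2.$$

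For $n\ge2N$, the binomial variable $n\hat p_x$ has variance $\nu\in[n/(2N),n/N]$, so $\nu\ge1$. Its fourth central moment is at most $\nu+3\nu^2\le4\nu^2$. By Hölder's inequality its mean absolute deviation is at least $\sqrt\nu/2$. Thus $\mathbb ED\ge\sqrt{N/(8n)}$, while Cauchy–Schwarz gives $\mathbb ED^2\le N/n$. By the Paley–Zygmund inequality, $D\ge\mathbb ED/2$ with probability at least $1/32$. On that event the error is at least $cK(\sqrt{W/n}+1/k)$.

### C.2 The remaining term

Let $\tau=\log(e+k/\sqrt n)\ge1$. If $k\le5\sqrt n$, then $k/(n\tau)\le5/\sqrt n$ and the first construction suffices. So assume $k>5\sqrt n$, and set

$$p=\frac1{10}\min\Big\{1,\frac k{n\tau}\Big\},\qquad a=\frac1{2np}.$$

For $x\ge5$ we have $x\ge2\log(e+x)$. Applying this to $x=k/\sqrt n$, we get for $n\ge4$

$$np\ge\sqrt n/10,\qquad 1\le pk\le e^{2\tau}/10,\qquad ka\ge5\tau. \tag{8}$$

*Distribution.* With probability $1-p$ the input is *common*, and all its scores are 0. With probability $p$ it is *rare*: the true label has score $1/p$ and the other labels have score 3.

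Let $\hat p$ be the empirical frequency of the rare input. By Chebyshev's inequality and (8), we have $|\hat p/p-1|\le1/10$ with probability at least $1/2$ when $n$ is large. We work on this event, where $T=n\hat p/p\in[0.9n,1.1n]$.

At the rare input, the true label has training e-value $n/(pT)\ge9$. The other labels have training e-value $E=3n/(T-1/p+3)$. Since $1/p\le10\sqrt n$, for large $n$ we have $E\in[2.5,3.5]$ and $a\le1/2$. By (3), their test e-value $E'$ satisfies

$$\frac{E'}E\le1+\frac1n-\frac1{2np}\le1-\frac1{4np}.$$

Hence $E'<E-a$.

*The network.* Let $\ell(\beta)$ be the training loss of the constant policy $\alpha=1/\beta$. By (8),

$$\ell'(E)\ge\frac{0.9\,pk\,(K-1)}4-\frac K{2.5^2}>0,$$

$$\ell'(E-a)\le Kke^{-2k}+1.1\,Kpk\,e^{-5\tau}-\frac K{3.5^2}<0.$$

So $\ell$ has a local minimizer $\beta\in(E-a,E)\subset[2,3.5]$. Take output bias $b=-\log(\beta-1)$, all weights 0, and all hidden biases $-1$. Under small perturbations of $\theta$, the hidden units stay inactive on the training inputs, so the loss depends only on $b$. This $\theta$ is therefore a local minimizer, and $\Lambda_j=|b|\le1$.

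*The error.* In training, every label of the rare input has e-value above $\beta$. Thus $\overline{\rm Size}_n\le K-\hat pK/2$. At test time $E'<\beta$, so the set at the rare input contains at least $K-1$ labels. The set at the common input contains all $K$. Thus ${\rm Card}\ge K-p$, and for $K\ge5$

$${\rm Card}-\overline{\rm Size}_n\ge(0.45K-1)\,p\ge\frac K{40}\min\Big\{1,\frac k{n\tau}\Big\}.$$

Choosing whichever construction gives the larger bound proves the theorem. ∎
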